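\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ver}{vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the uniqueness of the limit cycle in converting finite exhausters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated conversion of a finite exhauster ends in a cycle. We ask whether this
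cycle is determined by the represented function and the vertex set, or whether it
remembers the initial exhauster.

We prove that it is determined in every dimension $n\ge3$, provided that the $m$
vertices are in convex and general position and none of them is redundant. After
at most $\binom{m-1}{2}+1$ conversions, all such exhausters of a given function
arrive at the same explicit cycle of length at most two. In particular the
Demyanov--Ryabova conjecture, which is false in general, holds for them.

None of the hypotheses can be omitted. Uniqueness fails in the plane, and in
$\R^3$ a single redundant vertex can produce arbitrarily long cycles. The number
of conversions needed can grow linearly with $m$.
\end{abstract}

\section*{Introduction}

Exhausters, introduced by Demyanov \cite{Dem99}, describe a positively homogeneous
function by a family of convex sets. A finite family $\Omega$ of polytopes is an
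upper exhauster of $h:\R^n\to\R$ if
$$h(d)=\min_{P\in\Omega}\max_{x\in P}\ip{x}{d},$$
and a lower exhauster if the same holds with $\min$ and $\max$ interchanged. The
converter of \cite{Dem00} turns either kind into the other (see \cite{Abb,GT} for
other conversion methods). A function has many exhausters, and one may hope that
repeated conversion singles out a distinguished pair.

Demyanov and Ryabova \cite{DR} conjectured that the process always ends in a cycle
of length at most two. Sang \cite{Sang} proved this for affinely independent
vertices. Daniilidis and Petitjean \cite{DP} proved it when the vertices are in
convex position and the family contains every polytope spanned by $r$ of them,
where $r$ is the least number of vertices of a member. Roshchina \cite{Ros} then
disproved the conjecture with a planar cycle of length four.

These results concern the length of the cycle. However, the purpose that Sang
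attaches to the conjecture is the \emph{uniqueness} of a dual description of the
function, and for this one must know that different exhausters lead to the same
cycle. To our knowledge this question has not been studied. It is not settled by
the length: the function $|x|-|y|$ has two different 2-cycles on its four
gradients.

We show that the situation changes in dimension three and higher. Suppose that the
gradients of a piecewise linear function $h$ are the vertices of a polytope of
dimension at least three, and that no four of them are coplanar. Then \emph{every}
exhauster of $h$ built on these gradients is carried to one and the same cycle, of
length at most two (Theorem~\ref{thm:main}). There is no restriction on the number
of vertices, and the family need not contain any prescribed polytopes. In general
position, the vertices need not even be gradients: it is enough that each of them
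attains the min--max in some direction.

The reason is topological. For a vertex $v$, consider the directions $d$ with
$h(d)=\ip vd$. The property that $v$ attains the min--max spreads through this set
of directions as we convert. For vertices in convex position the set is connected
when $n\ge3$, whereas in the plane it can have two components.

Several ingredients come from earlier work. The polytopes of the limit cycle, which
we call caps, are the sets in Ovchinnikov's max--min representation of a piecewise
linear function \cite{Ovc}. The cycle computed in \cite{DP} consists of the caps of
an order statistic, and Lemma~\ref{lem:fill} adapts the device, used there, of
moving a direction along an exposing vector. Lemma~\ref{lem:persist} is an analogue
of the persistence of faces in \cite{Sang}, and our use of sign patterns is a
variant of Sang's encoding of directions by orderings.

We first fix notation and describe the cycle of caps. Next we prove the spreading
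property, which also identifies the limit in the affinely independent case. We then
prove the main theorem. The last section shows by examples that its hypotheses are
needed and that convergence can be slow.

\section*{Preliminaries}

Throughout, $n\ge2$ and $V\subset\R^n$ is a fixed set of $m\ge2$ points. It is in
\emph{convex position} if each of its points is a vertex of $\conv V$, and in
\emph{general position} if $m\ge n+1$ and any $n+1$ of its points are affinely
independent. A \emph{family on $V$} is a nonempty set of nonempty polytopes with
vertices in $V$.

\begin{definition}
For a polytope $P$ and $d\in\R^n$ let $P_d=\Argmax_{x\in P}\ip xd$. For a family
$\Omega$ on $V$ put
$$\Omega(d)=\conv\bigcup_{P\in\Omega}P_d,\qquad F(\Omega)=\{\Omega(d)\mid d\ne0\}.$$
The \emph{function of $\Omega$} is $h(d)=\min_{P\in\Omega}\max_{x\in P}\ip xd$. We
write $h^*(d)=-h(-d)$.
\end{definition}

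A family has function $h^*$ exactly when it is a lower exhauster of $h$. The
\emph{orbit} of $\Omega_0$ is given by $\Omega_{t+1}=F(\Omega_t)$. It consists of
families on $V$, so it is eventually periodic.

\begin{question}
When is the cycle reached by the orbit determined by $V$ and the function of
$\Omega_0$?
\end{question}

There is a natural candidate for this cycle.

\begin{definition}
The \emph{cap} of $h$ in a direction $d\neq0$ is
$$K_h(d)=\conv\{u\in V\mid\ip ud\ge h(d)\},$$
and $\K(h)=\{K_h(d)\mid d\ne0\}$.
\end{definition}

We will follow the orbit one vertex at a time, using three sets of directions.

\begin{definition}
Let $\Omega$ be a family on $V$ with function $h$, and let $v\in V$. Put
\begin{align*}
E(\Omega,v)&=\{d\ne0\mid v\in P_d\text{ for some }P\in\Omega\},\\
Z(h,v)&=\{d\ne0\mid h(d)=\ip vd\},\\
T(\Omega,v)&=E(\Omega,v)\cap Z(h,v).
\end{align*}
The elements of $T(\Omega,v)$ are the \emph{contact directions} of $v$. The point
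$v$ is \emph{tight} in $\Omega$ if it has a contact direction, and \emph{redundant}
otherwise. The family is \emph{saturated at $v$} if $T(\Omega,v)=Z(h,v)$, and
\emph{saturated} if this holds for all $v\in V$.
\end{definition}

All three sets are closed in $\R^n\setminus\{0\}$, and $Z(h^*,v)=-Z(h,v)$. They do
not change when $V$ and $\Omega$ are translated together.

We call $v$ a \emph{gradient} of $h$ if $h=\ip v\cdot$ on a nonempty open set $O$.
Gradients are tight. Indeed, if $d\in O$ and the values $\ip ud$, $u\in V$, are
distinct, then $P_d=\{v\}$ for a member $P$ attaining the minimum in $h(d)$. By
\cite[Theorem 4.1]{Ovc}, a continuous piecewise linear function on $\R^n$ is a
maximum of minima of its linear pieces. Applying this to $-h$, we see that every
such positively homogeneous $h$ is the function of a family on its set of
gradients.

The next lemma contains the known fact that $F$ converts upper exhausters into
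lower ones \cite{Dem00}.

\begin{lemma}\label{lem:basic}
Let $\Omega$ be a family on $V$ with function $h$. For $d\ne0$ and $e\in\R^n$,
\begin{gather}
\Omega(d)=\conv\{v\in V\mid d\in E(\Omega,v)\}\subseteq K_h(d),\label{eq:incl}\\
\min_{x\in K_h(d)}\ip xe\le\min_{x\in\Omega(d)}\ip xe\le h(e).\label{eq:minor}
\end{gather}
Both $F(\Omega)$ and $\K(h)$ have function $h^*$.
\end{lemma}

\begin{proof}
The vertices of $P_d$ lie in $V$, and $\ip xd\ge h(d)$ on $P_d$. This gives
\eqref{eq:incl}. Since $\Omega(d)$ meets every member of $\Omega$, we get
\eqref{eq:minor}. For $d=e$ the left side of \eqref{eq:minor} is at least $h(e)$.
So the maximum over $d$ of either minimum equals $h(e)$, which is the last claim.
\end{proof}

From now on, when an orbit is given, $h$ is the function of $\Omega_0$ and $h_t$ is
that of $\Omega_t$. Thus $h_t=h$ for even $t$ and $h_t=h^*$ for odd $t$.

\begin{lemma}\label{lem:persist}
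If $d\in T(\Omega,v)$, then $-d\in T(F(\Omega),v)$. In particular, $F$ preserves
saturation at $v$.
\end{lemma}

\begin{proof}
We have $v\in\Omega(d)\subseteq K_h(d)$ and $\ip vd=h(d)$. Hence
$v\in\Omega(d)_{-d}$.
\end{proof}

\begin{lemma}\label{lem:fill}
If $\Omega$ is saturated at $v$ and $v$ is a vertex of $K_h(d)$, then
$d\in E(\Omega,v)$.
\end{lemma}

\begin{proof}
Choose $\nu\notin\R d$ with $\ip{u-v}\nu<0$ for all $u\in V\cap K_h(d)$ other than
$v$. Then $\ip v{-\nu}\le h(-\nu)$ by \eqref{eq:minor}, while $\ip vd\ge h(d)$. By
continuity, $e=(1-s)d-s\nu$ lies in $Z(h,v)$ for some $s\in[0,1]$. By saturation,
$v\in P_e$ for some $P\in\Omega$.

Suppose that a vertex $u$ of $P$ has $\ip{u-v}d>0$. Then $u\in K_h(d)$, so
$\ip{u-v}\nu<0$, and therefore $\ip{u-v}e>0$. This contradicts $v\in P_e$. Hence
$v\in P_d$.
\end{proof}

\begin{proposition}\label{prop:caps}
Let $\Omega_0$ be a family on $V$. The families $\K(h)$ and $\K(h^*)$ are
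saturated, and $F$ interchanges them. If $\Omega_N$ is saturated, then
$\Omega_{t+1}=\K(h_t)$ for all $t\ge N$.
\end{proposition}

\begin{proof}
By \eqref{eq:incl} and Lemma~\ref{lem:fill}, $F$ sends a saturated family with
function $f$ to $\K(f)$. Together with Lemma~\ref{lem:persist}, this proves the
last claim. If $d\in Z(h,v)$, then $v\in K_h(d)_{-d}$. So the family $\K(h)$, whose
function is $h^*$, is saturated, and $F(\K(h))=\K(h^*)$. The same argument applies
to $h^*$, which is the function of $\Omega_1$.
\end{proof}

We call $\{\K(h),\K(h^*)\}$ the \emph{cap cycle}. It depends only on $h$ and $V$,
and an orbit reaches it if and only if one of its terms is saturated. Our task is to
find out when the converter creates saturation by itself.

\section*{Spreading of contact directions}

The goal of this section is to show that, in general position, one contact direction
grows into a whole component of $Z(h,v)$. The following local statement is the key
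step. The vector $d$ in it is allowed to be zero.

\begin{lemma}\label{lem:spread}
Let $\Omega$ be a family on $V$ with function $h$, and let $v\in V\cap P_d$ for some
$P\in\Omega$ and $d\in\R^n$. Suppose that
\begin{equation}\label{eq:apex}
v\notin\aff L,\qquad\text{where } L=\{u\in V\setminus\{v\}\mid\ip{u-v}d=0\}.
\end{equation}
Let $e\in Z(h,v)$ be such that $\ip{u-v}e$ and $\ip{u-v}d$ have the same sign for
all $u\in V\setminus L$. Then $-e\in T(F(\Omega),v)$.
\end{lemma}

\begin{proof}
Translate so that $v=0$; then $h(e)=0$. By \eqref{eq:apex} there is $\nu$ with
$\ip u\nu=-1$ for all $u\in L$. Fix $\lambda>0$ with $\lambda>\ip ue$ for all
$u\in L$, and put
$$g=e+\lambda\nu+\mu d .$$
For $u\in L$ we have $\ip ug=\ip ue-\lambda<0$. Take $\mu$ so large that, for
$u\in V$, we have $\ip ug>0$ whenever $\ip ud>0$, and $\ip ug<-\lambda$ whenever
$\ip ud<0$. Then $g\ne0$, and
\begin{equation}\label{eq:shift}
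\ip ue\ge0\iff\ip ug\ge-\lambda\qquad(u\in V).
\end{equation}

Every nonzero vertex $u$ of $P$ has $\ip ud\le0$, and hence $\ip ug<0$. Therefore
$0\in P_g\subseteq\Omega(g)$.

Since $h(e)=0$, every member of $\Omega$ has a vertex $u$ with $\ip ue\ge0$. By
\eqref{eq:shift}, $h(g)\ge-\lambda$. Using \eqref{eq:incl} and then \eqref{eq:shift}
again, we obtain
$$\Omega(g)\subseteq K_h(g)\subseteq\{x\mid\ip xe\ge0\}.$$
Thus $0\in\Omega(g)_{-e}$. Finally, $-e\in Z(h^*,v)$.
\end{proof}

As a first consequence we can strengthen the theorem of \cite{Sang} by giving both
the limit and the time at which it is reached.

\begin{corollary}\label{cor:simplex}
Let $V$ be the set of all vertices of the members of $\Omega_0$. If $V$ is affinely
independent, then $\Omega_2=\K(h^*)$, $\Omega_3=\K(h)$ and $\Omega_4=\Omega_2$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:spread} with $d=0$. Here $L=V\setminus\{v\}$, so every
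$e\in Z(h,v)$ satisfies the sign condition. Hence $\Omega_1$ is saturated, and
Proposition~\ref{prop:caps} applies.
\end{proof}

For an orbit and a point $v\in V$ put $X_t(v)=(-1)^t\,T(\Omega_t,v)$. By
Lemma~\ref{lem:persist},
$$X_0(v)\subseteq X_1(v)\subseteq X_2(v)\subseteq\dots\subseteq Z(h,v).$$

\begin{theorem}\label{thm:components}
Let $V$ be in general position and let $\Omega_0$ be a family on $V$. For each
$v\in V$, the sequence $X_t(v)$ stabilises at a union of connected components of
$Z(h,v)$. Consequently, the orbit reaches the cap cycle if and only if, for every
$v$, every component of $Z(h,v)$ meets some $X_t(v)$.
\end{theorem}

\begin{proof}
The sequence is increasing and takes finitely many values, so it stabilises at a
relatively closed set $X\subseteq Z(h,v)$. Let $d\in X$. Points of $V$ on a common
hyperplane are affinely independent, so \eqref{eq:apex} holds at $\pm d$. Every
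$e\in Z(h,v)$ sufficiently near $d$ satisfies the sign condition of
Lemma~\ref{lem:spread}. Applying the lemma to $\Omega_t$, $(-1)^td$ and $(-1)^te$
for large $t$, we get $e\in X$. So $X$ is also open in $Z(h,v)$. The last claim
follows from Proposition~\ref{prop:caps}.
\end{proof}

\section*{Convex position case}

We now prove the main result. We need one more lemma, which supplies the
connectedness.

\begin{lemma}\label{lem:retract}
Let $0\in V$, and let $\ip u\nu<0$ for all $u\in V\setminus\{0\}$. If $h$ is the
function of a family $\Omega$ on $V$, then there is a continuous retraction
$\rho:\R^n\to h^{-1}(0)$ with $\rho(d)\in d+\R\nu$ for all $d$.
\end{lemma}

\begin{proof}
For $u\in V\setminus\{0\}$ let $\lambda_u(d)=-\ip ud/\ip u\nu$. Then
$\ip u{d+\lambda\nu}$ has the sign of $\lambda_u(d)-\lambda$. Define
$$a(d)=\min_{P\in\Omega}\ \max_{u\in\ver P\setminus\{0\}}\lambda_u(d),\qquad
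b(d)=\min_{P\in\Omega,\ 0\notin P}\ \max_{u\in\ver P}\lambda_u(d),$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Then
$h(d+\lambda\nu)\le0$ if and only if $\lambda\ge a(d)$, and $h(d+\lambda\nu)\ge0$
if and only if $\lambda\le b(d)$. We have $a\le b$. The function $a$ is either
finite and continuous or identically $-\infty$, and $b$ is either finite and
continuous or identically $+\infty$. Hence
$$\rho(d)=d+\max\{a(d),\min\{0,b(d)\}\}\,\nu$$
has the required properties.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $V\subset\R^n$ be a set of $m\ge4$ points in convex position, and
let $\Omega_0$ be a family on $V$ with function $h$. Assume one of the following.
\begin{itemize}
\item[(a)] $V$ is in general position, and every point of $V$ is tight in
$\Omega_0$.
\item[(b)] No four points of $V$ lie in a two-dimensional plane, and every point of
$V$ is a gradient of $h$.
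\end{itemize}
Then for all $t>\binom{m-1}2$,
$$\Omega_t=\begin{cases}\K(h)&\text{if $t$ is odd},\\
\K(h^*)&\text{if $t$ is even}.\end{cases}$$
In particular $\Omega_{t+2}=\Omega_t$, and the cycle depends only on $h$ and $V$. In
case \textup{(b)} it depends only on $h$.
\end{theorem}

\begin{proof}
Let $N=\binom{m-1}2$. By Proposition~\ref{prop:caps} it suffices to show that
$X_N(v)=Z(h,v)$ for each $v\in V$. Translate so that $v=0$. By convex position, the
vectors $\nu$ allowed in Lemma~\ref{lem:retract} form a nonempty open set.

\medskip\noindent\emph{Step 1: a starting direction.}
We choose such a $\nu$, a direction $d_0\in X_0(v)$, and a nonempty finite
collection $\mathcal M$ of linear subspaces of codimension at least three, so that
\begin{itemize}
\item condition \eqref{eq:apex} holds at every $d\notin\bigcup\mathcal M$;
\item $d_0\notin M+\R\nu$ for every $M\in\mathcal M$.
\end{itemize}
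In case (a), let $\mathcal M$ consist of the zero subspace, which has codimension
$n\ge3$. Take any contact direction $d_0$ and any allowed $\nu$ not parallel to it.

In case (b), any three points of $V\setminus\{0\}$ are linearly independent. Let
$\mathcal M$ consist of the orthogonal complements of these triples. Outside
$\bigcup\mathcal M$ we have $|L|\le2$, so \eqref{eq:apex} holds. Take any allowed
$\nu$. Since $v$ is a gradient, $X_0(v)$ has interior points, so $d_0$ can be chosen
outside the proper subspaces $M+\R\nu$.

\medskip\noindent\emph{Step 2: a planar section.}
Let $d_1$ lie outside the subspaces $M+\R\nu+\R d_0$, $M\in\mathcal M$, all of which
are proper. Then
$$\Pi=\{(1-s)d_0+sd_1+\lambda\nu\mid s,\lambda\in\R\}$$
is an affine plane disjoint from $\bigcup\mathcal M$; in particular $0\notin\Pi$.
Each of the $m-1$ hyperplanes $u^\perp$, $u\in V\setminus\{0\}$, meets $\Pi$ in the
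line $\lambda=\lambda_u(d_0)+s\lambda_u(d_1-d_0)$, in the notation of
Lemma~\ref{lem:retract}. The linear functions $\lambda_u$ are not all equal, because
$V$ is not collinear. So we may require in addition that these lines do not all have
the same slope. The admissible $d_1$ are dense in $\R^n$.

The lines divide $\Pi$ into relatively open cells, on each of which the signs of all
$\ip u\cdot$ are constant. Call the zero-dimensional cells \emph{nodes}. There are
at most $N$ nodes, and the closure of every cell contains one. Put
$$Y=Z(h,v)\cap\Pi,\qquad Y_t=X_t(v)\cap\Pi.$$
These sets are closed. They are unions of cells, because the sign of $h(d)$ and the
conditions $0\in P_{\pm d}$ depend on $d$ only through the signs of the $\ip ud$.
The set $Y=\rho(\Pi)$ is connected by Lemma~\ref{lem:retract}.

\medskip\noindent\emph{Step 3: spreading through the section.}
If $d$ lies in the closure of the cell of $e$, then $d$ and $e$ satisfy the sign
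condition of Lemma~\ref{lem:spread}. Also \eqref{eq:apex} holds throughout
$\pm\Pi$. Therefore
\begin{equation}\label{eq:star}
Y_{t+1}\text{ contains every cell of $Y$ whose closure meets }Y_t .
\end{equation}
Since $d_0\in Y_0$, the set $Y_0$ contains a node. Hence there is $t\le N-1$ such
that $Y_t$ and $Y_{t+1}$ contain the same nodes.

Let $C$ be a cell of $Y$ whose closure meets $Y_{t+1}$. The set
$\overline C\cap Y_{t+1}$ is a nonempty closed union of cells, so it contains a
node. This node lies in $Y_t$, and \eqref{eq:star} gives $C\subseteq Y_{t+1}$. Thus
$Y_{t+1}$ is open in $Y$. It is also closed and nonempty, so $Y_{t+1}=Y$, and hence
$Y_N=Y$.

In particular $\rho(d_1)\in X_N(v)$ for a dense set of vectors $d_1$. Given
$d\in Z(h,v)$, let $d_1\to d$ within this set. Then $\rho(d_1)\to\rho(d)=d$, and so
$d\in X_N(v)$.
\end{proof}

\section*{Sharpness of the hypotheses}

We show in turn that Theorem~\ref{thm:main} fails in the plane, with coplanar
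vertices, without convex position, and with one redundant vertex. We finish with a
lower bound on the number of conversions.

\begin{example}[The plane, and coplanar vertices]\label{ex:cube}
Let $n\ge2$, $V=\{-1,1\}^n$, $I=[-1,1]$ and $Q=I^{n-1}$. Consider
$$\Omega=\{Q\times J\mid J\text{ a face of }I\},\qquad
\Omega'=\{G\times I\mid G\text{ a face of }Q\},$$
where faces are nonempty and may be improper. For $(x,z)\in\R^{n-1}\times\R$ we have
$\Omega(x,z)=Q_x\times I$ and $\Omega'(x,z)=Q\times I_z$. So $F$ interchanges
$\Omega$ and $\Omega'$. The function of $\Omega$ is $h(x,z)=\|x\|_1-|z|$, and every
point of $V$ is a gradient.

For $v=(1,\dots,1)$ and $d=(-1,0,\dots,0,1)$ we have $h(d)=\ip vd=0$ but
$v\notin\Omega(d)$. So $\Omega$ is not saturated, and this cycle differs from the
cap cycle. For $n=2$ the set $V$ is in general position, so the condition $n\ge3$
is needed. For $n\ge3$ the example shows that the genericity conditions in (a) and
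(b) cannot be dropped.
\end{example}

In the remaining examples a single point carries all of the dynamics.

\begin{lemma}\label{lem:one}
Let $v\in V$ and $W=V\setminus\{v\}$. Suppose that every point of $W$ is a vertex of
$\conv V$ and that $\Omega_0$ is saturated at every point of $W$. Put
$E_t=E(\Omega_t,v)$. Then $\Omega_t(d)$ is the convex hull of
$\{u\in W\mid\ip ud\ge h_t(d)\}$, with $v$ adjoined if $d\in E_t$.
\end{lemma}

\begin{proof}
A point of $W$ that lies in a cap is a vertex of that cap. Now apply
\eqref{eq:incl} and Lemmas~\ref{lem:persist} and~\ref{lem:fill}.
\end{proof}

For a collection $\mathcal G$ of nonempty subsets of $W$, let $[\mathcal G]$ be the
family of all $\conv S$ such that $S\subseteq W$ contains a member of $\mathcal G$.
Its function is $\min_{G\in\mathcal G}\max_{u\in G}\ip ud$. It is saturated at each
$u\in W$: if this minimum equals $\ip ud$ and is attained at $G$, then
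$u\in(\conv(G\cup\{u\}))_d$.

\begin{example}[One interior point]\label{ex:interior}
In $\R^3$ let $v=0$, let $a_1,a_2,a_3$ be the standard basis, and let
$y_1,y_2,y_3$ be linearly independent vectors with negative coordinates. Let $W$
consist of the $a_j$ and the $y_i$. Put
$$a(d)=\min_j\ip{a_j}d,\qquad y(d)=\min_i\ip{y_i}d,$$
$$A=\{d\ne0\mid\ip{y_i}d\le0\text{ for all }i\},\qquad
B=\{d\ne0\mid\ip{a_j}d\le0\text{ for all }j\}.$$
Since $y<0$ on $A$, after multiplying the $y_i$ by a large constant we have $y<a$ on
$A$, and all points of $W$ are vertices of $\conv V$. These conditions are open, so
we may take $V$ in general position.

Let $\mathcal G$ consist of the nine pairs $\{a_j,y_i\}$, and let
$$\Omega_0=[\mathcal G]\cup\{\conv\{0,y_1,y_2,y_3\}\}.$$
The function of $[\mathcal G]$ is $\max\{a,y\}$. The extra member lowers it only on
the open positive orthant. There $h=0$ and no point of $W$ has value $0$, so
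$\Omega_0$ is saturated at all points of $W$.

All seven points are gradients. For $v$ use the positive orthant. For $a_1$ use
directions near $(-\varepsilon,1,1)$ with $\varepsilon>0$ small. For $y_1$ use
directions near the one where $y_1,y_2,y_3$ have values $1,2,2$. The other points are
treated in the same way.

By general position, $v$ lies in no set $P_d$ with $d\ne0$ and $\ver P\subseteq W$.
So $E_0=A$, and only the members $\Omega_t(d)$ with $d\in E_t$ contribute to
$E_{t+1}$. On $A$ we have $h\le a$, so the caps of $h$ in these directions contain
all $a_j$. On $B$ we have $h^*=0\le y$, so the caps of $h^*$ in these directions
contain all $y_i$. By Lemma~\ref{lem:one} and induction, $E_t\subseteq A$ for even
$t$ and $E_t\subseteq B$ for odd $t$.

The direction where $y_1,y_2,y_3$ have values $0,1,1$ lies in
$Z(h,v)\setminus A$. Hence no even term of the orbit is saturated, and the orbit
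ends in a cycle other than the cap cycle.
\end{example}

\begin{theorem}\label{thm:long}
For every odd $p\ge5$ there are a set $V$ of $2p+1$ points in convex and general
position in $\R^3$ and a family $\Omega_0$ on $V$ such that all points of $V$ but
one are gradients of $h$, and the orbit ends in a cycle whose length is a multiple
of $p$.
\end{theorem}

\begin{proof}
\emph{The points.} Indices are taken modulo $p$. Let $\alpha=2\pi/p$, $q=(p+1)/2$
and $c_i=(\cos i\alpha,\sin i\alpha)$. Fix $\delta>0$ with
$(1+2\delta)\cos\alpha<1$. For a large $R$ put
$$v=(0,0,1),\qquad u_i=(c_i,0),\qquad w_i=R\,(c_i,-1-\delta).$$
Let $U$ be the set of the $u_i$, let $W$ consist of all $u_i$ and $w_i$, and define
$$N_i=\{d\ne0\mid\ip{u_k}d\le\ip vd\text{ for all }k\ne i\}.$$
The points are in convex position: $v$ is the highest one, the $w_i$ are the
vertices of the bottom face, and $u_i$ is exposed by $((1+\delta/2)c_i,1)$. We claim
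the following.
\begin{itemize}
\item[(i)] If $d\in N_i$ and $k\ne i$, then $\ip{w_k}d<\ip ud$ for all $u\in U$.
\item[(ii)] There is $d_i$ in the interior of $N_i$ at which $u_{i+q}$ has a strictly
smaller value than every other point of $U\cup\{w_i\}$.
\end{itemize}
The vectors $c_k$, $k\ne i$, positively span the plane. So $N_i$ consists of the
positive multiples of the vectors $(x,1)$, with $x$ in a bounded polygon independent
of $R$. At such a vector $w_k$ has value at most $-R\delta$ for $k\neq i$, which
gives (i). For (ii) take $d_i=(x_i,1)$, where $x_i$ has length $1+2\delta$ and
argument slightly greater than $i\alpha$. Then $u_{i+q}$ and $u_{i+q-1}$ are,
strictly, the lowest and second lowest points of $U$. Both have negative values,
while $w_i$ has a positive value.

\medskip\noindent\emph{The family.} Let $\mathcal G$ consist of the sets
$$G_i=(U\setminus\{u_{i+q}\})\cup\{w_i\}\qquad\text{and}\qquad
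G_{ik}=\{u_k\}\cup\{w_j\mid j\ne i\}\quad(k\ne i+q),$$
and let $\Omega_0=[\mathcal G]\cup\{\conv(G_{-q}\cup\{v\})\}$. The extra member does
not change the function. So Lemma~\ref{lem:one} applies, and
$$h(d)=\min_{G\in\mathcal G}\max_{u\in G}\ip ud,\qquad
h^*(d)=\max_{G\in\mathcal G}\min_{u\in G}\ip ud.$$
For both $f=h$ and $f=h^*$ we have
\begin{equation}\label{eq:sandwich}
\min_{u\in G_i}\ip ud\le f(d)\le\ip{u_k}d\qquad(d\in N_i,\ k\ne i+q).
\end{equation}
For $h$, the first inequality holds because $G_i$ meets every member of
$\mathcal G$, and the second follows from (i) applied to $G_{ik}$. For $h^*$, the
first inequality is immediate. The second follows from (i), since $u_k\in G_i$ and
every other member of $\mathcal G$ contains some $w_j$ with $j\ne i$.

The same observation shows that $h^*(d)=\min_{u\in G_i}\ip ud$ whenever $d\in N_i$
and $\ip{w_i}d>\ip{u_{i+q}}d$. Near $d_i$ this gives $h^*=\ip{u_{i+q-1}}\cdot$. Now
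consider $d=(sx_i,1)$ with $0<s\le1$. The order of $U$ does not depend on $s$, and
for small $s$ the point $w_i$ lies below all of $U$. So for some $s$ its value is
strictly between those of $u_{i+q}$ and $u_{i+q-1}$, and near this direction
$h^*=\ip{w_i}\cdot$. Since $h$ and $h^*$ have the same gradients, all points of $W$
are gradients of $h$.

Convex position, (ii) and these gradient statements follow from finitely many strict
inequalities, and (i) is a strict inequality on a compact set of unit vectors. All
of them survive a small perturbation of $V$, with $N_i$ and $\Omega_0$ defined by
the same formulas. So does \eqref{eq:sandwich}, which uses only (i). We may
therefore assume that $V$ is in general position.

\medskip\noindent\emph{The orbit.} By (i), $E_0=N_0$. Suppose that $E_t=N_i$. By
Lemma~\ref{lem:one}, the members of $\Omega_{t+1}$ containing $v$ are the
$\Omega_t(d)$ with $d\in N_i$. By \eqref{eq:sandwich} they contain every $u_k$ with
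$k\ne i+q$, so $E_{t+1}\subseteq N_{i+q}$.

On the other hand, \eqref{eq:sandwich}, (i) and (ii) give
$\Omega_t(d_i)\subseteq\conv(G_i\cup\{v\})$. By (i), the point $v$ maximises every
direction of $N_{i+q}$ over this set. Hence $E_{t+1}=N_{i+q}$.

Thus $E_t=N_{tq}$ for all $t$. The sets $N_i$ are distinct, since (i) and (ii) imply
$d_i\notin N_k$ for $k\ne i$. As $q$ is invertible modulo $p$, every period of the
orbit is a multiple of $p$.
\end{proof}

In particular, convex position does not by itself imply the Demyanov--Ryabova
conjecture, even when combined with general position.

In Corollary~\ref{cor:simplex} the cycle is reached after two conversions, and in the
theorem of \cite{DP} after one. No constant bound is possible in
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:slow}
For every odd $p\ge7$ there is a family on $p+2$ points in $\R^3$ which satisfies
the hypotheses of Theorem~\ref{thm:main}\textup{(a)} and needs at least $p/4-1$
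conversions to reach its cycle.
\end{proposition}

\begin{proof}
With $\alpha$ and $c_k$ as above, let $V$ consist of $0$, $v=(0,0,1)$ and the points
$u_k=(c_k,1-\varepsilon_k)$, where $0<\varepsilon_k<\frac12\sin\alpha$. This set is
in convex position. Since $p$ is odd, no two $c_k$ are parallel, so for generic
$\varepsilon_k$ it is in general position. Let $H(\theta)$ be the set of those $u_k$
for which $k\alpha$ is at angular distance at most $\pi/2$ from $\theta$. Let
$\Omega_0$ consist of $\{0\}$, the segments $[0,u_k]$, and
$\conv(H(0)\cup\{0,v\})$.

Then $h=h^*=0$, and $\Omega_0$ is saturated at all points other than $v$. These
points are tight, and $(-1,0,0)$ is a contact direction of $v$. So both
Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:one} apply.

We show by induction that every member of $\Omega_t$ containing $v$ contains some
$H(\theta)$ with $|\theta-t\pi|\le2t\alpha$. This holds for $t=0$. Let $P$ be such a
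member, and let $v\in P_d$ with $d=(x,z)\ne0$. Then $z=\ip vd\ge h_t(d)=0$.

If $|x|\le z/2$, then $\Omega_t(d)$ contains all $u_k$. If $|x|>z/2$, then
$$\ip{c_k}x\le\varepsilon_kz<|x|\sin\alpha\qquad(u_k\in H(\theta)).$$
So no $c_k$ lies both in the closed arc of radius $\pi/2$ about $\theta$ and in the
closed arc of radius $\pi/2-\alpha$ about $\arg x$. If their centres were at distance
at most $\pi-2\alpha$, these arcs would share a closed arc of length $\alpha$, which
contains some $c_k$. Hence $\arg x$ is within $2\alpha$ of $\theta+\pi$. Since
$z\ge0$, the polytope $\Omega_t(d)$ contains $H(\arg x)$. This completes the
induction.

If $\Omega_t$ belongs to the cap cycle, it is saturated, so $E_t$ contains every
$(x,0)$ with $x\ne0$. By the preceding paragraph every angle is then within
$2(t+1)\alpha$ of $(t+1)\pi$. Thus $2(t+1)\alpha\ge\pi$, that is, $t\ge p/4-1$.
\end{proof}

The worst-case number of conversions in Theorem~\ref{thm:main} therefore lies between
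linear and quadratic in $m$. We do not know its exact order.

\end{document}
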